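# Learning Transfer without Alignment: Signed Permutations Transfer the Predictions of Two-Layer Networks at Nearly Linear Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning transfer problem asks whether the updates of one training run can be reused from another initialization after permuting the neurons. Its existing justification is that the two runs nearly coincide up to a permutation, which can require exponential width. We prove that predictions can be transferred without such alignment.

We consider two-layer networks in mean-field scaling with a Lipschitz activation. The initial neurons are i.i.d., with sub-Gaussian pre-activations and independent, bounded, centered output weights. For $n$ unlabeled inputs, fixed accuracy and fixed confidence, width $O(n\log(nT))$ suffices to transfer the logits of any $T$-step trajectory up to one positive factor, provided that output weights and pre-activations move by bounded amounts. The permutation is chosen before the task and the optimizer are known. If the output layer is trained, we also flip the signs of some output updates, and this cannot be avoided in general.

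The dependence on $n$ is optimal up to logarithms: on an explicit task, transferring predictions needs width $\Omega(n/\log n)$, while aligning the updates needs width $e^{\Omega(n)}$. For Gaussian input weights and fixed accuracy, a data-free version covers the whole unit ball at width polynomial in the dimension. It extends to deep residual networks with rescaled branches, under a Lipschitz condition.

## 1 Introduction

A training run produces a sequence of updates that is tied to its starting point. Work on linear mode connectivity suggests that this tie is loose, because independently trained networks often look alike once their neurons are reordered (Entezari et al., 2022; Ainsworth et al., 2023). Chijiwa (2024) therefore proposed to permute the updates of a source run and add them to a different, target initialization.

That proposal rests on Assumption (P), which says that one permutation makes the updates of the two runs approximately equal. Chijiwa verifies it for the first gradient of a two-layer network, by an argument whose width is exponential in the input dimension. In the experiments of that paper, (P) holds only weakly for the larger models, yet the transferred networks classify far better than chance. Finding a more suitable assumption is left open there. We ask whether alignment is needed at all.

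**Prediction transfer problem** (informal). *Given two independent initializations, can one reordering of the neurons carry the predictions of a future training run from the first to the second, even when no reordering makes the two runs similar? How wide must the networks be?*

For two-layer networks with i.i.d. initial neurons and bounded updates, we determine the required width up to logarithmic factors in the number of inputs. At polynomial width, a source neuron may have no close partner in the target. A permutation can still tilt the *distribution* of its partner slightly. We design the tilt so that, in expectation, the partner responds to any update like a faint copy of the source neuron. The untilted part contributes only zero-mean noise, which averages out over the layer.

Section 3 proves this for arbitrary optimizers, including those that learn features. Section 4 gives a task with $n$ inputs on which three goals require very different widths:

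| Goal | Width |
|---|---|
| Learn the task | $O(\log n)$ suffices |
| Transfer the predictions by a permutation | $\Omega(n/\log n)$ is necessary, $O(n\log n)$ suffices |
| Align the updates as in (P) | $e^{\Omega(n)}$ is necessary |

Our contributions are (1) a task-independent transfer rule that works at nearly linear width in the setting above, (2) data-free versions for Gaussian input weights, including deep residual networks with rescaled branches, (3) lower bounds on the width and on the shrinkage of the logits, together with a proof that sign flips are needed when the output layer changes, and (4) a linear-probing theorem in which a permuted head attains the statistical rate of the target features, provided that the source can express them.

We do not cover plain deep fully connected networks, and we do not claim that our rule is cheaper than training. Appendix E discusses related work.

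## 2 Background

Throughout, $c,C>0$ are absolute constants whose values may change. We write $\mu F=\int F\,d\mu$.

### 2.1 Neural networks

For $\theta=(a_j,w_j)_{j=1}^N$ with $a_j\in\mathbb R^q$ and $w_j\in\mathbb R^d$, let

$$f(x;\theta)=\frac1N\sum_{j=1}^N a_j\,\sigma(\langle w_j,x\rangle),\qquad x\in\mathcal X\subset\mathbb R^d .$$

The activation $\sigma$ is $1$-Lipschitz and $|\sigma(0)|\le1$. Biases can be included through a constant input coordinate.

**Assumption (I).** The source initialization $\theta_1^0=(a_j,w_j)_j$ and the target initialization $\theta_2^0=(a_i',w_i')_i$ consist of $2N$ independent neurons with law $\nu\otimes\mu$. The law $\nu$ is supported in $[-2,2]^q$ and has mean zero and identity covariance. The law $\mu$ satisfies

$$\mu(|\langle w,x\rangle|\ge u)\le 2e^{-u^2/2}\qquad(x\in\mathcal X,\ u\ge0).$$

This covers $\mu=\mathcal N(0,I_d)$ on the unit ball. After a rescaling of the output, it also covers the Kaiming uniform initialization studied by Chijiwa (2024), for $\|x\|\le\sqrt d$.

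### 2.2 Permuting an update

An update is a vector $\Delta=(\Delta a_j,\Delta w_j)_j$. A *signed permutation* $\hat\pi=(\pi,s)\in S_N\times\{\pm1\}^N$ sends $(s_j\Delta a_j,\Delta w_j)$ to neuron $\pi(j)$. Thus

$$f(x;\theta_2^0+\hat\pi\Delta)=\frac1N\sum_j\big(a'_{\pi(j)}+s_j\Delta a_j\big)\,\sigma\big(\langle w'_{\pi(j)}+\Delta w_j,x\rangle\big). \tag{1}$$

The signs are not symmetries of the network. If the output layer is frozen, they have no effect, and (1) is exactly Chijiwa's transfer.

### 2.3 Permutation mixtures

Han and Niles-Weed (2024) showed that a shuffled sample from slightly different distributions is close to an i.i.d. sample, uniformly in the sample size. We use their bound in the reverse direction, to reorder an i.i.d. sample into one with prescribed tilts.

**Lemma 2.1.** *Let $p_1,\dots,p_N$ be probability densities with respect to a probability measure $P$. Suppose that*

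$$\frac1N\sum_jp_j=1,\qquad \kappa:=\frac1N\sum_j\|p_j-1\|_{L^2(P)}^2\le\frac12 .$$

*Let $Z_1,\dots,Z_N$ be i.i.d. with law $P$. Draw $\pi$ with probability proportional to $\prod_jp_j(Z_{\pi(j)})$, and arbitrarily if all these products vanish. Then the law of $(Z_{\pi(j)})_j$ is within total variation distance $\sqrt\kappa$ of $\bigotimes_j(p_jP)$.*

A proof is included in Appendix A.

## 3 Learning Transfer without Alignment

We first state what it means to transfer predictions. We then give the main theorem, the algorithm behind it, and an extension to deep networks.

### 3.1 Problem formulation

Let $(\theta_1^0,\dots,\theta_1^T)$ be a source trajectory and put $\Delta^t=\theta_1^t-\theta_1^0$. We replace (P) by a property of functions.

**Property (F).** There are one signed permutation $\hat\pi$ and one number $\rho>0$ such that

$$\big\|\rho^{-1}f(x;\theta_2^0+\hat\pi\Delta^t)-f(x;\theta_1^t)\big\|_\infty\le\varepsilon\qquad(x\in\mathcal X,\ 1\le t\le T).$$

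A positive factor does not change the predicted class. Under (F), the transferred network therefore agrees with the source wherever the top source logit leads by more than $2\varepsilon$. For $q=1$, the signs agree wherever $|f(x;\theta_1^t)|>\varepsilon$. No parameter has to be rescaled for this.

For $A,U\ge1$, call an update *$(A,U)$-bounded* if

$$\max_j\|\Delta a_j\|_\infty\le A,\qquad \sup_{x\in\mathcal X}\frac1N\sum_j\langle\Delta w_j,x\rangle^2\le U^2 .$$

This allows pre-activations to move as far as their initial size or further, as in mean-field training (Mei et al., 2019). We assume nothing else about the loss, the optimizer or the stability of training.

### 3.2 When does Property (F) hold?

The width is controlled by a linear dimension. Let $\chi_{x,u}(w)=\mathbf 1\{\langle w,x\rangle>u\}$. Define $D(\tau)$ as the least integer $D\ge\dim\operatorname{span}\mathcal X$ for which some subspace $V\subset L^2(\mu)$ satisfies

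$$\dim V\le D,\qquad 1\in V,\qquad \operatorname{dist}_{L^2(\mu)}(\chi_{x,u},V)\le\tau\quad(x\in\mathcal X,\ u\in\mathbb R). \tag{2}$$

**Theorem 3.1.** *Assume (I). Let $\varepsilon,\delta\in(0,\frac12]$ and $A,U\ge1$. Choose $\tau$, an integer $D$, and $\rho$ by*

$$\tau=\frac{c\,\varepsilon}{A\sqrt{\log(A/\varepsilon)}},\qquad D\ge D(\tau),\qquad \rho=\frac{\tau\delta}{100\,q\sqrt D}.$$

*Let $\hat\pi$ be the output of Algorithm 1, which sees no update and no label. Let $(\Delta_k,x_k)_{k\le m}$ be pairs of $(A,U)$-bounded updates and inputs in $\mathcal X$. These pairs may depend on $\theta_1^0$ in any way, but together with $\theta_1^0$ they must be independent of $\theta_2^0$ and of the randomness of the algorithm. If*

$$N\ge C\Big(\frac{AU}{\rho\varepsilon}\Big)^2\log\frac{mq}{\delta}, \tag{3}$$

*then with probability at least $1-\delta$,*

$$\max_{k\le m}\big\|\rho^{-1}f(x_k;\theta_2^0+\hat\pi\Delta_k)-f(x_k;\theta_1^0+\Delta_k)\big\|_\infty\le\varepsilon .$$

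The updates may come from many different tasks, since their number enters only through a logarithm. All the information about a task reaches the target through the update, because $\hat\pi$ is chosen without it.

**Corollary 3.2.** *Assume (I) and fix $q,A,U,\varepsilon,\delta$. Suppose that the source trajectory is independent of the target and of the algorithm, and that every $\Delta^t$ is $(A,U)$-bounded. Algorithm 1 achieves (F) with probability at least $1-\delta$ in each of the following cases, where $C'$ depends only on the fixed quantities.*

1. *$\mathcal X$ is any set of $n\ge2$ inputs and $N\ge C'n\log(nT)$. Here $\rho=\Theta(n^{-1/2})$.*
2. *$\mathcal X$ is the unit ball, $\mu=\mathcal N(0,I_d)$ and $N\ge C'd^{\,k}\log(2T)$, where $k$ depends only on $\varepsilon/A$. Here the algorithm uses no data.*

Case 1 has no dependence on the input dimension and needs no separation or conditioning of the inputs. The algorithm must be given the inputs on which we evaluate, but they need not be the training inputs. In case 2 the exponent is large, and we have not optimized it.

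### 3.3 Algorithm: sampling a weak matching

Take $V$ as in (2). Let $\xi:\mathbb R^d\to\mathbb R^{D-1}$ list an orthonormal basis of the mean-zero functions in $V$, padded with zeros if necessary. Truncate and recenter it:

$$\mathcal G=\{w:\|\xi(w)\|\le\sqrt D/\tau\},\qquad \bar\xi=\xi\mathbf 1_{\mathcal G}-\mu(\xi\mathbf 1_{\mathcal G}),\qquad \zeta=(1,\bar\xi).$$

Define $(KF)(w)=\langle\zeta(w),\mu(\zeta F)\rangle$. This operator is close to the projection onto $V$.

On a fixed input, an update of $w$ only shifts the pre-activation, and every shifted activation is an integral of the thresholds $\chi_{x,u}$. Hence $K$ approximately reproduces the response of a neuron to *every* update. Its kernel takes both signs, so it is not a coupling of neurons. Algorithm 1 realizes a small multiple of it as a perturbation of the independent coupling.

> **Algorithm 1: Weak matching**
>
> **Require:** $\theta_1^0$, $\theta_2^0$, $\zeta$, $\rho$.
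>
> 1. $K_j(w)\gets\langle\zeta(w_j),\zeta(w)\rangle$.
> 2. $v_j(w)\gets a_jK_j(w)-\frac1N\sum_ka_kK_k(w)$.
> 3. $H_j(w)\gets2\|v_j(w)\|_1+|K_j(w)|$ and $\bar H\gets\frac1N\sum_jH_j$.
> 4. $p_j(a,w)\gets1+\rho\big(\langle a,v_j(w)\rangle+H_j(w)-\bar H(w)-\mu H_j+\mu\bar H\big)$.
> 5. Sample $\pi$ with probability proportional to $\prod_jp_j(a'_{\pi(j)},w'_{\pi(j)})$.
> 6. Sample independent signs $s_j$ with means $\rho K_j(w'_{\pi(j)})/p_j(a'_{\pi(j)},w'_{\pi(j)})$.
> 7. Return $(\pi,s)$. If line 5 or 6 does not define a distribution, return the identity.

The term $\langle a,v_j\rangle$ carries the signal. The $H$ terms keep the densities nonnegative without changing that signal. They allow $\rho$ to be of order $D^{-1/2}$, although $|K_j|$ can be of order $D$.

For a ReLU neuron with bias $-u$, the derivative with respect to the bias is $a\chi_{x,u}(w)$. When $V$ is spanned by thresholds, the score $\langle a,a_j\rangle K_j(w)$ thus compares whitened per-example gradients. In this sense Algorithm 1 is a form of gradient matching that samples the assignment instead of maximizing it. Given the numbers $p_j(a_i',w_i')$, line 5 can be carried out approximately in polynomial time (Jerrum et al., 2004).

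### 3.4 Extension to deep residual networks

Let $q=d$, and let $\mathsf N$ be a fixed normalization map from $\mathbb R^d$ into the unit ball. Consider

$$x_l=x_{l-1}+\gamma f(\mathsf N(x_{l-1});\theta_{(l)}),\qquad l=1,\dots,L,$$

with gain $\gamma>0$ and all blocks trained. Measure distances on the residual stream by $\|x\|_2/\sqrt d$.

**Corollary 3.3.** *Initialize the blocks independently according to (I), with $\mu=\mathcal N(0,I_d)$ and $\mathcal X$ the unit ball. Consider $T$ source checkpoints, independent of the target and of the algorithm, at which every block update is $(A,U)$-bounded and every map $x_l\mapsto x_L$ is $\Lambda$-Lipschitz. Apply Algorithm 1 independently to each block, and give the transferred network the gain $\gamma/\rho$.*

*Fix $n$ inputs and suppose that (3) holds with $m=nT$. With probability at least $1-L\delta$, the transferred and source outputs differ by at most $\Lambda L\gamma\varepsilon$ on all these inputs and checkpoints.*

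The algorithm does not see these inputs. For fixed $\varepsilon$ and $A$, the required width is polynomial in $d$, $U$, $1/\delta$ and $\log(nT)$.

## 4 Limits and Inheritance

### 4.1 How much width is necessary?

Take ReLU, $q=1$, $\nu$ uniform on $\{\pm1\}$ and $\mu=\mathcal N(0,I_d)$, with $d$ even. There are $n=2d$ inputs $\pm e_1,\dots,\pm e_d$. Both $e_k$ and $-e_k$ have label $y_k\in\{\pm1\}$, and $\sum_ky_k=0$.

Train the first layer by one full-batch gradient step on the average of the loss $-yf$, with step size $nN$. The source update is

$$\Delta a_j=0,\qquad \Delta w_{jk}=a_jy_k\operatorname{sgn}(w_{jk}). \tag{4}$$

It is $(1,1)$-bounded. Let $\Delta'$ be the update that the same step produces from $\theta_2^0$. The margin of an input is $yf(x)$, and accuracy is the fraction of positive margins.

**Theorem 4.1.** *For this task and $N\ge2$, the following hold with probability at least $1-Cne^{-cN}$.*

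1. *The trained source has margin at least $1/4$ on every input.*
2. *For every $\hat\pi$, the network $\theta_2^0+\hat\pi\Delta$ has accuracy at most $\frac34+\sqrt{N\log N/n}$.*
3. *For every $\hat\pi$, its average margin is at most $\sqrt{2\log N/n}$.*
4. *For every $\hat\pi$, the cosine similarity of $\hat\pi\Delta$ and $\Delta'$ is at most $\sqrt{8\log N/n}$.*
5. *If (4) is modified by setting every $\Delta a_j=1/10$, the source still has margin at least $1/8$. Every permutation without sign flips then gives accuracy at most $\frac34+C(1/N+\log N/n)$.*

These bounds apply even to permutations chosen with full knowledge of the labels and of both runs. Parts 2 and 3 show that the width and the factor $\rho$ in Corollary 3.2(1) are optimal in $n$ up to logarithms. Part 5 shows that the signs cannot be removed from Theorem 3.1.

Part 4 separates (F) from (P). When $N\ge C'n\log n$ and $\log N=o(n)$, an ordinary permutation transfers this task with perfect accuracy, although the best possible cosine similarity tends to zero.

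### 4.2 Can the target improve on the source?

Chijiwa (2024) observed that a transferred model can inherit the better generalization of a pre-trained target. Lemma 2.1 gives a result of this kind for linear probing, with no training after the transfer.

Let $h:\mathcal X\to[-1,1]^N$ be any frozen source backbone with $\sum_jh_j(x)=0$. Let the target features be $\varphi(x;z_i)\in[-1,1]$, where the $z_i$ are i.i.d. and $\mathbb E_z\varphi(x;z)=0$. Both heads start at zero.

Let $\psi=(\psi_1,\dots,\psi_r)$ be orthonormal under the input distribution $P_X$. We think of these as the useful features of the target. Assume that both backbones can express them:

$$\psi(x)=\mathbb E_z[\omega(z)\varphi(x;z)]=\frac1N\sum_jc_jh_j(x),\qquad \sup_z\|\omega(z)\|\le R,\qquad\frac1N\sum_j\|c_j\|^2\le R^2. \tag{5}$$

Train the source head by one pass of SGD on $n$ i.i.d. examples, independent of the target:

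$$e_t=y_t-\langle a^{t-1},h(x_t)\rangle/N,\qquad a^t=a^{t-1}+\eta\,e_th(x_t),\qquad 0<\eta\le1 .$$

Let $\bar a=\frac1n\sum_{t=1}^na^t$ be the average of this trajectory.

**Theorem 4.2.** *In this setting, let $\delta\in(0,1)$ and $N\ge64n^6R^6/\delta^2$. There are a scalar $\lambda$ and a random permutation $\pi$, chosen with knowledge of the backbones and $P_X$ but not of the task or the examples, with the following property. For every task with $\mathbb E[e_t^2\mid x_t]\le b^2$ for all $t$, with probability at least $1-\delta$,*

$$\Big\|\frac\lambda N\sum_j\bar a_j\varphi(\cdot\,;z_{\pi(j)})-\langle\mathbb E[y\psi(x)],\psi\rangle\Big\|_{L^2(P_X)}^2\le\frac{22\,b^2r}{n\delta}.$$

The comparison function is the best linear predictor in $\psi$, and $r/n$ is the usual rate for fitting it directly from labels. The number $R$ measures how poorly the backbones represent $\psi$. It enters the required width but not the error.

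For example, let $x$ be uniform on $\{\pm1\}^d$, and let the source features be $\pm x^{(1)},\dots,\pm x^{(d)}$ in equal numbers. Draw the target features uniformly from $\pm x^{(1)},\dots,\pm x^{(r)}$. For every task $y=\pm x^{(k)}$ with $k\le r$, the theorem applies with $R=\sqrt{rd}$ and $b=1$. The source itself has expected squared error at least $1-2n/d$. When $r\ll n\ll d$, a nearly useless head becomes accurate after being permuted and rescaled.

## 5 Conclusion

For two-layer networks under (I) with bounded updates, transferring predictions is exponentially easier than aligning training runs. On $n$ inputs, nearly linear width is necessary and sufficient in the worst case, and the signed permutation can be fixed in advance. The price is a shrinkage of the logits of order $n^{-1/2}$, which is unavoidable up to a factor $\sqrt{\log N}$.

Two questions remain open. One is whether a similar theorem holds for plain deep networks. The other is whether the gradient-matching algorithms of Chijiwa (2024), which maximize rather than sample, admit comparable guarantees.

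# Appendices

## A Proof of Theorem 3.1

We take $c$ small enough that $\tau\le1/2$. Let $\mu_N$ be the empirical measure of $w_1,\dots,w_N$, and put

$$M=2\sqrt D/\tau,\qquad B=2\sqrt{\log(1/\tau)},\qquad Q=\frac1N\sum_ja_j\zeta(w_j)^\top .$$

Lemma A.1 below gives

$$\mu(\zeta\zeta^\top)\preceq I,\qquad\|\zeta\|\le M,\qquad K1=1,\qquad\mu|K\chi_{x,u}-\chi_{x,u}|\le4\tau. \tag{6}$$

In particular, $\|\mu(\zeta F)\|\le\|F\|_{L^2(\mu)}$ and $\|K_j\|_{L^2(\mu)}\le\|\zeta(w_j)\|$.

Let $\mathcal E$ be the event that the following hold for all $x\in\mathcal X$, $u\in\mathbb R$, $\beta\in\{0,1\}$ and $\|v\|\le1$:

- **(E1)** $(\mu_N-\mu)\,|\beta\chi_{x,u}-\langle v,\zeta\rangle|\le\tau$.
- **(E2)** $(\mu_N-\mu)\,(|\langle\cdot,x\rangle|-B)_+\le\tau$.
- **(E3)** $\|Q\|_F\le\tau/U$ and $\mu_N\|\zeta\|^2\le2D$.

This event depends only on $\theta_1^0$. By Lemma A.2, it has probability at least $1-\delta/4$. We condition on $\theta_1^0\in\mathcal E$ and on the pairs $(\Delta_k,x_k)$. The target neurons remain i.i.d. Taking $\beta=0$ in (E1) gives

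$$\mu_N|\langle v,\zeta\rangle|\le2\|v\|\qquad(v\in\mathbb R^D). \tag{7}$$

Write $(\tilde a_j,\tilde w_j)=(a'_{\pi(j)},w'_{\pi(j)})$. We define an *ideal law* under which the triples $(\tilde a_j,\tilde w_j,s_j)$ are independent. Under this law, $(\tilde a_j,\tilde w_j)$ has density $p_j$ with respect to $\nu\otimes\mu$, and $s_j$ has conditional mean $\rho K_j/p_j$. Denote its expectation and probability by $\mathbb E_*$ and $\mathbb P_*$. For one pair $(\Delta,x)$, let $\tilde f$ be the right-hand side of (1).

**Claim (1).** The ideal law is well defined, and the actual law of the triples is within total variation distance $\delta/4$ of it.

**Claim (2).** $\|\rho^{-1}\mathbb E_*\tilde f-f(x;\theta_1^0+\Delta)\|_\infty\le\varepsilon/2$.

**Claim (3).** $\mathbb P_*\big(\|\tilde f-\mathbb E_*\tilde f\|_\infty>\rho\varepsilon/2\big)\le4q\exp\big(-cN\rho^2\varepsilon^2/(AU)^2\big)$.

By (3), the bounds in Claim (3) sum to at most $\delta/2$ over the $m$ pairs. Adding $\delta/4$ for Claim (1) and $\delta/4$ for $\mathcal E^c$ proves the theorem.

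*Proof of Claim (1).* We have $\sum_jv_j=0$, and $\nu$ has mean zero. The function $H_j-\bar H-\mu H_j+\mu\bar H$ has zero average in $j$ and zero integral in $w$. Hence each $p_j$ integrates to one, and $\frac1N\sum_jp_j=1$.

Let $\bar K=\frac1N\sum_j|K_j|$. By (6) and (7), $\bar K\le2M$ everywhere and $\mu|K_j|\le M$. Since $\|a_j\|_1\le2q$,

$$H_j\le5q|K_j|+4q\bar K,\qquad\bar H\le18qM,\qquad\mu H_j\le9qM. \tag{8}$$

Also $|\langle a,v_j\rangle|\le2\|v_j\|_1$ on the support of $\nu$. Therefore

$$p_j\ge1+\rho|K_j|-27\rho qM\ge\rho|K_j|,$$

because $27\rho qM=0.54\,\delta$. So the $p_j$ are densities and the prescribed means of the signs lie in $[-1,1]$.

Next we work in $L^2$ of the uniform measure on $j$ times $\nu\otimes\mu$. By (8), Jensen's inequality and (E3), the norm of $H$ is at most $9q\sqrt{2D}$. Centering in both variables is an orthogonal projection, and $|\langle a,v_j\rangle|\le H_j$. Thus

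$$\sqrt\kappa\le18\rho q\sqrt{2D}\le\delta/4 .$$

Lemma 2.1 applies. Drawing the signs by the same conditional rule under both laws does not increase the total variation distance. $\square$

*Proof of Claim (2).* Since $\nu$ has mean zero and identity covariance, every $F\in L^2(\mu)$ satisfies

$$\mathbb E_*[\tilde a_jF(\tilde w_j)]=\rho\,\mu(v_jF)=\rho\big(a_j(KF)(w_j)-Q\,\mu(\zeta F)\big).$$

The rule for the signs gives

$$\mathbb E_*[s_jF(\tilde w_j)]=\rho\,\mu(K_jF)=\rho\,(KF)(w_j).$$

Put $u_j=\langle\Delta w_j,x\rangle$ and $F_j(w)=\sigma(\langle w,x\rangle+u_j)$. Then

$$\rho^{-1}\mathbb E_*\tilde f-f(x;\theta_1^0+\Delta)=\frac1N\sum_j(a_j+\Delta a_j)(KF_j-F_j)(w_j)-\frac1N\sum_jQ\,\mu(\zeta F_j). \tag{9}$$

Assumption (I) gives $\|\langle\cdot,x\rangle\|_{L^2(\mu)}\le2$, so $\|F_j\|_{L^2(\mu)}\le3+|u_j|$. The last term of (9) therefore has norm at most $4U\|Q\|_F\le4\tau$.

In the first term, $u_j$ may depend on $w_j$, so we need a bound that does not involve $u_j$. Let $J_u=\chi_{x,u}-\mathbf 1\{u<0\}$. Since $\sigma$ is Lipschitz,

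$$F_j(w)=\sigma(u_j)+\int_{\mathbb R}\sigma'(u_j+u)J_u(w)\,du .$$

The operator $K$ commutes with this integral, because $\zeta$ is bounded and $\int|J_u(w)|\,du=|\langle w,x\rangle|$. Using $K1=1$ and $|\sigma'|\le1$, we obtain

$$\frac1N\sum_j|(KF_j-F_j)(w_j)|\le\int_{\mathbb R}\mu_N|KJ_u-J_u|\,du. \tag{10}$$

For $|u|\le B$, note that $KJ_u-J_u=K\chi_{x,u}-\chi_{x,u}$ and that $K\chi_{x,u}=\langle v,\zeta\rangle$ with $\|v\|\le1$. By (6) and (E1), the integrand is at most $5\tau$.

For $|u|>B$, we bound the two terms separately. By (E2) and (I),

$$\int_{|u|>B}\mu_N|J_u|\,du=\mu_N(|\langle\cdot,x\rangle|-B)_+\le\tau+\int_B^\infty2e^{-u^2/2}du\le2\tau .$$

By (7) and (I), $\mu_N|KJ_u|\le2\|J_u\|_{L^2(\mu)}\le2\sqrt2\,e^{-u^2/4}$. The integral of this over $|u|>B$ is at most $8\sqrt2\,\tau/B\le8\tau$.

Thus (10) is at most $10B\tau+10\tau\le20B\tau$. Since $\|a_j+\Delta a_j\|_\infty\le3A$, the sup norm of (9) is at most $64AB\tau$. Finally, $\log(1/\tau)\le\log(1/c)+2\log(A/\varepsilon)$. Hence $64AB\tau\le\varepsilon/2$ when the constant $c$ in the definition of $\tau$ is small enough. $\square$

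*Proof of Claim (3).* Fix an output coordinate, and let $\beta_j$ be that coordinate of $\tilde a_j+s_j\Delta a_j$. The $j$-th summand of (1) is

$$\beta_j\sigma(u_j)+\beta_jR_j,\qquad|\beta_j|\le3A,\qquad|R_j|\le|\langle\tilde w_j,x\rangle| .$$

The summands are independent under $\mathbb P_*$. Let $t=\rho\varepsilon/4\le1$.

We have $\sum_j\sigma(u_j)^2\le4NU^2$. By Hoeffding's inequality, the average of the first terms deviates from its mean by more than $t$ with probability at most $2\exp(-cNt^2/(AU)^2)$.

Since $\frac1N\sum_jp_j=1$, the laws of the $\tilde w_j$ average exactly to $\mu$. For every integer $k\ge2$ this gives

$$\sum_j\mathbb E_*|\beta_jR_j|^k\le N(3A)^k\mu|\langle\cdot,x\rangle|^k\le Nk!\,(CA)^k .$$

These are the moment conditions of Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10), with variance parameter $CNA^2$ and scale $CA$. The average of the second terms therefore deviates by more than $t$ with probability at most $2\exp(-cNt^2/A^2)$. Summing over the $q$ coordinates proves the claim. $\square$

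**Lemma A.1.** *The four statements in (6) hold.*

*Proof.* The matrix $\mu(\zeta\zeta^\top)$ is block diagonal, with blocks $1$ and $\operatorname{Cov}(\xi\mathbf 1_{\mathcal G})\preceq I$. Since $\mu\bar\xi=0$, we have $K1=1$.

Markov's inequality gives $\mu(\mathcal G^c)\le\tau^2$. By Bessel's inequality, $\|\mu(\xi\mathbf 1_{\mathcal G})\|=\|\mu(\xi\mathbf 1_{\mathcal G^c})\|\le\tau$. Hence $\|\zeta\|\le1+\sqrt D/\tau+\tau\le M$.

Let $\chi=\chi_{x,u}$, $v=\mu(\xi\chi)$ and $\bar v=\mu(\bar\xi\chi)$. Then $\|\bar v\|\le1$, and the vector $v-\bar v=\mu(\xi\mathbf 1_{\mathcal G^c}(\chi-\mu\chi))$ has norm at most $\tau$. If $\Pi$ is the orthogonal projection onto $V$, then

$$\Pi\chi-K\chi=\langle\xi,v-\bar v\rangle+\langle\xi,\bar v\rangle\mathbf 1_{\mathcal G^c}-\mu\big(\langle\xi,\bar v\rangle\mathbf 1_{\mathcal G^c}\big).$$

By Cauchy–Schwarz, each of the three terms has $L^1(\mu)$ norm at most $\tau$. By (2), so does $\chi-\Pi\chi$. $\square$

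**Lemma A.2.** *Under (3), $\mathbb P(\mathcal E^c)\le\delta/4$.*

*Proof.* We use symmetrization, the contraction inequality for $1$-Lipschitz maps, and two standard bounds on Rademacher averages (Vershynin, 2018, Chapters 6 and 8):

- For indicators of a class of VC dimension $k$, the average is at most $C\sqrt{k/N}$.
- For the unit ball of a $k$-dimensional subspace of $L^2(\mu)$, it is at most $\sqrt{k/N}$.

The thresholds $\chi_{x,u}$ have VC dimension at most $\dim\operatorname{span}\mathcal X+1\le D+1$. The families $\langle v,\zeta\rangle$ and $\langle\cdot,x\rangle$ each lie in a ball of radius $2$ in a subspace of dimension at most $D$. The expected suprema of the absolute deviations in (E1) and (E2) are therefore at most $C\sqrt{D/N}$.

Independence and $\mathbb Ea_j=0$ give $\mathbb E\|Q\|_F^2\le qD/N$. The variable $\mu_N\|\zeta\|^2$ has mean at most $D$ and variance at most $M^2D/N$. By the Markov and Chebyshev inequalities,

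$$\mathbb P(\mathcal E^c)\le\frac C\tau\sqrt{\frac DN}+\frac{qDU^2}{N\tau^2}+\frac4{N\tau^2}.$$

Condition (3) implies $N\ge Cq^2DU^2/(\tau\delta)^2$ with $C$ as large as we wish. $\square$

*Proof of Lemma 2.1.* Consider a planted model in which $\pi$ is uniform and, given $\pi$, the $Z_{\pi(j)}$ are independent with densities $p_j$. In this model $Z$ has density

$$\mathcal L(z)=\frac1{N!}\sum_\pi\prod_jp_j(z_{\pi(j)})$$

with respect to $P^{\otimes N}$. The conditional law of $\pi$ given $Z$ is the rule in the lemma. The distance to be bounded is therefore at most $\frac12\|\mathcal L-1\|_{L^2}$.

We follow the permanent bound of Han and Niles-Weed (2024). Expanding the square gives $\|\mathcal L\|_{L^2}^2=\operatorname{per}(\Gamma)/N!$, where $\Gamma_{jk}=\int p_jp_k\,dP$. The matrix $\Gamma/N$ is positive semidefinite and has the eigenvalue $\lambda_1=1$ on the constant vector. Its other eigenvalues sum to $\kappa$.

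Let $g$ be a circular complex Gaussian vector with covariance $\Gamma$, and let $E_k$ be independent standard exponential variables. Wick's formula and the AM–GM inequality give

$$\operatorname{per}\Gamma=\mathbb E\prod_j|g_j|^2\le\mathbb E\Big(\sum_k\lambda_kE_k\Big)^N=N!\sum_{n_1+\dots+n_N=N}\prod_k\lambda_k^{n_k}\le N!\prod_{k\ge2}\frac1{1-\lambda_k}\le\frac{N!}{1-\kappa}.$$

Hence $\|\mathcal L-1\|_{L^2}^2\le\kappa/(1-\kappa)\le2\kappa$. $\square$

## B Proofs of Corollaries 3.2 and 3.3

*Finite input sets.* For fixed $x$, the sets $\{w:\langle w,x\rangle>u\}$ are nested. The squared $L^2$ distance between two thresholds is thus the difference of their means. For each interval $[k\tau^2,(k+1)\tau^2)$, select one threshold whose mean lies in it, if there is one.

Over all $x\in\mathcal X$, the selected thresholds and the constant function span a space satisfying (2). Hence $D(\tau)\le1+n(\tau^{-2}+1)\le2n/\tau^2$. Apply Theorem 3.1 with $D=\lceil2n/\tau^2\rceil$ and $m=nT$.

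*The unit ball.* A nonconstant threshold is a step function of one standard Gaussian variable. Replace the step by a linear ramp $F$ of width $\tau^2/4$. This changes it by at most $\tau/2$ in $L^2$, and $\mathbb E(F')^2\le4/\tau^2$.

The part of the Hermite expansion of $F$ above degree $k_0$ has squared norm at most $\mathbb E(F')^2/k_0$. Polynomials of degree at most $k_0=\lceil16\tau^{-4}\rceil$ therefore satisfy (2), and $D(\tau)\le(d+1)^{k_0}$.

Apply Theorem 3.1, with $\varepsilon/2$ and $\delta/2$, to the $T$ updates and to a net of the ball with radius $r_0=\rho\varepsilon/(48AU)$. The net has at most $(3/r_0)^d$ points, so (3) holds when $N\ge C'd^{\,k_0+2}\log(2T)$.

Both initial weight matrices have operator norm at most $3\sqrt N$, except with probability $2e^{-N/2}\le\delta/2$. On that event, the source and transferred networks are $12AU$-Lipschitz from $\ell_2$ to $\ell_\infty$. Passing from the net to the ball adds an error of at most $24AUr_0/\rho=\varepsilon/2$. $\square$

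*Residual networks.* Let $\tilde x_l$ be the states of the transferred network. The inputs $\mathsf N(\tilde x_{l-1})$ depend only on the source and on the earlier transferred blocks. They are independent of target block $l$ and of the randomness used to match it, so Theorem 3.1 applies to each block.

With probability at least $1-L\delta$, each transferred block differs by at most $\gamma\varepsilon$ from the source block applied to the same state $\tilde x_{l-1}$. Let $\Phi_l$ be the source map $x_l\mapsto x_L$. Then $\Phi_l(\tilde x_l)$ and $\Phi_{l-1}(\tilde x_{l-1})$ differ by at most $\Lambda\gamma\varepsilon$. Summing over $l$ gives the result. $\square$

## C Proof of Theorem 4.1

Let $g$ denote a standard Gaussian variable.

*Part 1.* Each source margin is an average of $N$ i.i.d. copies of $b\,\sigma(g+b\operatorname{sgn}g)$, where $b$ is an independent uniform sign. These variables are sub-Gaussian, with mean

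$$\tfrac14\mathbb E\big(|g|+1-\big||g|-1\big|\big)=\tfrac12\mathbb E\min(|g|,1)>0.3 .$$

A union bound over the $n$ inputs proves the claim.

For the other parts, condition on $\theta_1^0$ and on the target output weights. In Parts 2–4 the signs have no effect. It suffices to bound each failure probability by $N^{-2N}$ for a fixed $\pi$, since $N!\le N^N$.

*Part 2.* Let $\tilde f$ be the transferred network, and put

$$Y_k=\tilde f(e_k)+\tilde f(-e_k)=\frac1N\sum_ja'_{\pi(j)}\,\big|w'_{\pi(j)k}+\Delta w_{jk}\big| .$$

The variables $|g+1|$ and $|g-1|$ have the same law, so the $Y_k$ are i.i.d. The labels are balanced, so the independent indicators $\mathbf 1\{y_kY_k>0\}$ have average mean at most $1/2$. By Hoeffding's inequality, their average exceeds $1/2+t$ with probability at most $e^{-nt^2}$.

If $y_kY_k\le0$, at least one of $\pm e_k$ is misclassified. The accuracy is therefore at most $3/4+t/2$. Take $t=\sqrt{2N\log N/n}$.

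*Part 3.* The average margin is $n^{-1}\sum_ky_kY_k$. It has mean zero and is a $(2\sqrt{Nd})^{-1}$-Lipschitz function of the Gaussian target weights. By Gaussian concentration, it exceeds $t$ with probability at most $e^{-Nnt^2}$. Take $t=\sqrt{2\log N/n}$.

*Part 4.* The first-layer entries of $\Delta'$ are independent uniform signs. The cosine similarity is thus an average of $Nd$ independent uniform signs, and it exceeds $t$ with probability at most $e^{-Ndt^2/2}$. Take $t=\sqrt{8\log N/n}$.

*Part 5.* The modification adds one tenth of the average activation to each source output. That average has mean $\frac12\mathbb E\max(|g|,1)<0.6$. It is at most $1$ on all inputs except with probability $ne^{-cN}$, so the margins remain at least $1/8$.

Except with probability $e^{-cN}$, we have $\frac1N\sum_ia_i'\ge-1/20$. Fix a permutation without sign flips. In $Y_k$, the coefficient $a'_{\pi(j)}$ is now replaced by $a'_{\pi(j)}+1/10$. The $Y_k$ are independent, have mean at least $1/20$, and are $1.1/\sqrt N$-Lipschitz in the target weights. Hence $\mathbb P(Y_k\le0)\le e^{-N/1000}$.

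The probability that at least $td$ of the $Y_k$ are nonpositive is at most $2^de^{-Ntd/1000}$. This is at most $N^{-2N}$ for $t=1000(1/N+2\log N/d)$, so we may again take a union bound over $\pi$. Every $k$ with $y_k=-1$ and $Y_k>0$ contributes an error. The accuracy is therefore at most $3/4+t/2$. $\square$

## D Proof of Theorem 4.2

Put $\beta=\mathbb E[y\psi(x)]$. We first show that a fixed linear function of $\bar a$ estimates $\beta$. We then implement that function by a permutation.

*The linear estimate.* Let $\Sigma=\mathbb E[hh^\top]/N\preceq I$ and $\xi_t=e_th(x_t)-\mathbb E[e_th(x_t)\mid\text{past}]$. The $\xi_t$ are martingale differences with $\mathbb E\xi_t\xi_t^\top\preceq b^2N\Sigma$. The recursion reads

$$a^t=(I-\eta\Sigma)a^{t-1}+\eta(\mathbb E[yh]+\xi_t).$$

Set $G_k=\eta\sum_{i=0}^{k-1}(I-\eta\Sigma)^i$ and $\bar G=\frac1n\sum_{k=1}^nG_k$. Then

$$\bar a=\bar G\,\mathbb E[yh]+\frac1n\sum_tG_{n-t+1}\xi_t .$$

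These matrices commute with $\Sigma$. The summands of $G_k$ decrease in $i$, so $G_k\succeq\frac knG_n$. It follows that $\eta I\preceq G_k\preceq G_n\preceq2\bar G$.

Let $\mathbf C$ be the matrix with rows $c_j$, and let $Q_j$ be the rows of $\bar G^{-1}\mathbf C$. Define $\hat\beta=\frac1N\sum_j\bar a_jQ_j$. By (5), $\mathbb E\hat\beta=\beta$. Orthogonality of martingale differences gives

$$\mathbb E\|\hat\beta-\beta\|^2\le\frac{4b^2}{nN}\operatorname{tr}(\mathbf C^\top\Sigma\mathbf C)=\frac{4b^2r}n. \tag{11}$$

We also have $\frac1N\sum_j\|Q_j\|^2\le R^2/\eta^2$. Since $\|\bar a\|_\infty\le\eta\sum_t|e_t|$, we have $\mathbb E\|\bar a\|_\infty^2\le\eta^2n^2b^2$.

*Truncation.* Let $M=n^{3/2}R^2/\eta$. Replace every $Q_j$ of norm greater than $M$ by zero, subtract the mean of the resulting vectors, and call the results $\bar Q_j$. Then $\sum_j\bar Q_j=0$ and $\|\bar Q_j\|\le2M$.

Put $\tilde\beta=\frac1N\sum_j\bar a_j\bar Q_j$. The source features sum to zero, so $\sum_j\bar a_j=0$ and the centering does not affect $\tilde\beta$. Therefore

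$$\|\tilde\beta-\hat\beta\|\le\|\bar a\|_\infty\frac{R^2}{\eta^2M},\qquad\mathbb E\|\tilde\beta-\hat\beta\|^2\le\frac{b^2}n. \tag{12}$$

*The permutation.* Let $\rho=\delta/(8RM)$ and $\lambda=1/\rho$, and define

$$p_j(z)=1+\rho\langle\omega(z)-\mathbb E\omega,\bar Q_j\rangle .$$

These are densities with average one and $|p_j-1|\le\delta/2$. Draw $\pi$ as in Lemma 2.1. At a cost of $\delta/2$ in probability, we may treat the $z_{\pi(j)}$ as independent with densities $p_j$, and independent of $\bar a$.

Given $\bar a$, the transferred output at $x$ then has mean $\langle\tilde\beta,\psi(x)\rangle$, by (5) and $\mathbb E_z\varphi=0$. Its variance is at most $\|\bar a\|_\infty^2/(\rho^2N)$. The expectation of this variance is at most $64n^5R^6b^2/(\delta^2N)\le b^2/n$.

Together with (11) and (12), the expected squared $L^2(P_X)$ error is at most $8b^2r/n+3b^2/n\le11b^2r/n$. Markov's inequality at level $\delta/2$ completes the proof. $\square$

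*The example.* Take $\psi=(x^{(1)},\dots,x^{(r)})$. For a feature $\pm x^{(i)}$ with $i\le r$, let $c_j$ be $\pm d$ times the $i$-th unit vector, and let $\omega$ be $\pm r$ times that vector. Let all other $c_j$ be zero. This gives (5) with $R=\sqrt{rd}$.

The source residual is a linear function $\langle v_t,x\rangle$, with $v_t=(I-\eta x_tx_t^\top/d)v_{t-1}$. Hence $\|v_t\|\le1$. By symmetry under sign changes of the coordinates other than $k$, the matrix $\mathbb Ev_tv_t^\top$ is diagonal, so we may take $b=1$. The coefficient of $x^{(k)}$ in the averaged source predictor has expected absolute value at most $n/d$. Its expected squared error is therefore at least $1-2n/d$.

## E Related Work

**Learning transfer and permutation symmetry.** The problem, the additive transfer rule and Assumption (P) are due to Chijiwa (2024), which is the closest earlier work. Its theorem adapts an argument of Entezari et al. (2022) that matches neurons within small cells of parameter space. Ferbach et al. (2024) use optimal transport to prove linear mode connectivity, including for trained two-layer networks. These arguments need nearby partners for most neurons, so their widths grow exponentially with the dimension of the neuron distribution. Sharma et al. (2024) give evidence that one permutation can serve a whole pair of trajectories. Our conclusion concerns predictions only and does not imply connectivity.

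**Transport of task vectors.** Fine-tuning updates have been transported by structured permutations (Rinaldi et al., 2025), linear alignments (Rinaldi et al., 2026; Son et al., 2026) and signed permutations of Transformer coordinates (Sweeney, 2026). Our signs differ from the last of these because they act only on outgoing updates. Niu et al. (2026) point out that the gain of a transfer method may come from its calibration data rather than from the source. This cannot happen in our theorems, since the transport is independent of the task.

**Training by permutation.** Qiu and Suda (2020) and Cai et al. (2024) fit a given function by rearranging individual weights. There the permutation encodes the task. Here it is chosen first and serves tasks that are not yet known.

**Weak-to-strong generalization.** Wu et al. (2026) show that, in some regimes of random feature ridge regression, a student can attain the minimax rate even when the teacher's error does not decay. Theorem 4.2 obtains an effect of this kind from a task-independent permutation and one scalar. Its expansion of averaged SGD is classical (Polyak and Juditsky, 1992; Bach and Moulines, 2013).

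**Probabilistic tools.** The second-moment bound in Lemma 2.1 belongs to Han and Niles-Weed (2024), and related calculations appear in the broken sample problem (Bai and Hsing, 2005). Low-degree approximation of Gaussian halfspaces is standard in learning theory (Kalai et al., 2008). To our knowledge, the use of these tools to make a neuron permutation act as an approximate reproducing kernel is new.
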